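# Robust MISO downlink beamforming with unequal user classes: semidefinite relaxation is tight for large Rayleigh systems with a common error shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power minimization under worst-case signal-to-interference-plus-noise ratio (SINR) constraints in a multi-input single-output (MISO) downlink with $K$ users and a proportional number of antennas. The channel estimates are independent Rayleigh vectors. The users form classes of size proportional to $K$, each with its own SINR target, noise power, error radius and channel covariance. The uncertainty regions are ellipsoids of one common shape. All parameters, including the eigenvalues of the normalized covariances and of the shape matrix, lie between fixed positive bounds.

We prove that, for large $K$ and with probability at least $1-e^{-cK}$, every optimal solution of the semidefinite relaxation (SDR) has rank one. This holds simultaneously for all such targets, noise powers and radii that keep a fixed, arbitrarily small relative distance from infeasibility. Two examples show that the result fails if the class-size condition is dropped, or if each user may have its own ellipsoid shape.

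## Introduction

A multi-antenna transmitter that knows its channels exactly can meet given SINR targets at minimum power by convex optimization [1]. When each channel is only known to lie in an ellipsoid, the standard approach is the SDR of Zheng, Wong and Ng [2]. It yields optimal beamformers whenever its solution has rank one.

Song, Shi, Sanjabi, Sun and Luo [3] proved that this happens for small errors, and for two antennas with targets of at least one. Their experiments suggested much more. For Rayleigh channels and spherical errors, every feasible instance that they generated had a rank-one solution. They also found higher-rank solutions when the users have different ellipsoids.

Chang, Ma and Chi [4] showed that tightness follows from a uniqueness condition, which they left unverified. Ma, Pan, So and Chang [5] gave a sufficient condition that can be checked from the data. They also observed rare higher-rank solutions with spherical errors, which suggests that the phenomenon is probabilistic. With $K$ users and bounded targets, the small-error conditions of [3] and [5] both require a relative error of order at most $K^{-1/2}$, although the problem can remain feasible for errors of constant order. The large-system analyses [6,7] treat exact channels or statistical errors, and do not address this rank question.

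This article proves tightness with high probability for errors of constant order, up to any fixed relative distance from the feasibility limit. Users may differ in target, noise, radius, path loss and spatial correlation, within fixed bounds, provided that each profile is shared by a positive fraction of them. The common shape of the uncertainty regions can be any ellipsoid of bounded eccentricity. There may be more users than antennas.

The proof never computes a limiting solution. It starts from the observation of [3] that a higher-rank user must have a dual matrix of substantial trace. We show that one such user forces one of two degeneracies of the whole system:

- many beamformers are almost annihilated by a dual matrix of large trace; or
- many eigenvalues of the transmit covariance almost coincide, while that dual matrix has small trace.

A volume estimate then shows that both are extremely unlikely. This last step is a quantitative relative of generic strict complementarity in semidefinite programming [8]. It borrows Minty's parametrization of monotone relations [9] and Voiculescu's idea of measuring sets of matrices on the scale $e^{K^2}$ [10].

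Section "System model and problem formulation" lists the assumptions. Section "SDP relaxation and its dual" derives the optimality properties that we use. The theorem is proved in Section "Main results", and its limits are shown in Section "Two counterexamples". Two longer proofs appear in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $L$ below.

## System model and problem formulation

A base station with $M$ antennas serves $K$ single-antenna users with beamformers $g_k\in\mathbb C^M$. It holds channel estimates $H=[h_1,\dots,h_K]$. Given a shape matrix $B\succ0$, the robust design problem is

$$
\min\ \sum_k\|g_k\|^2\quad\text{s.t.}\quad
\frac{|x^Hg_k|^2}{\sum_{i\ne k}|x^Hg_i|^2+\sigma_k^2}\ge\gamma_k
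\ \text{ whenever }(x-h_k)^HB(x-h_k)\le\epsilon_k^2,\quad k=1,\dots,K. \tag{$P_R$}
$$

The SDR replaces $g_kg_k^H$ by an arbitrary matrix $G_k\succeq0$. Let $V$ be its optimal value. We fix an arbitrarily large number $L\ge1$ and use the following assumptions.

- **(A1)** The ratio $M/K$ and the eigenvalues of $B$ lie in $[1/L,L]$. The users are partitioned into classes, each with at least $K/L$ members.
- **(A2)** The vectors $h_k\sim\mathcal{CN}(0,\Sigma_k/M)$ are independent. The matrix $\Sigma_k$ is constant on each class and has eigenvalues in $[1/L,L]$.
- **(A3)** The numbers $\gamma_k,\epsilon_k,\sigma_k$ lie in $[1/L,L]$ and are constant on each class.
- **(A4)** Either the SDR is feasible with the radii $(1+1/L)\epsilon_k$, or $V\le LK$.

The partition, $B$ and the $\Sigma_k$ are deterministic. The numbers in (A3) may depend on $H$. Since $\|h_k\|$ is of order one, the errors are comparable to the channels.

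## SDP relaxation and its dual

### SDP relaxation and its dual problem

Replace $x,h_k,g_k$ by $B^{1/2}x,\ B^{1/2}h_k,\ B^{-1/2}g_k$. The ellipsoids become balls and the power acquires the weight $B$. The new matrices $\Sigma_k$ have eigenvalues in $[L^{-2},L^2]$. We use these coordinates in all proofs, except in the two counterexamples.

Put $\beta_k=1+1/\gamma_k$, $T=\sum_kG_k$ and $X_k=\beta_kG_k-T$. By the S-procedure, as in [2,3], the SDR is

$$
\begin{aligned}
\min_{G_k\succeq0,\ \lambda_k\ge0}\ &\operatorname{Tr}(BT)\\
\text{s.t. }\ &q_k(x):=x^HX_kx+\lambda_k(\|x-h_k\|^2-\epsilon_k^2)-\sigma_k^2\ge0\quad\text{for all }x\in\mathbb C^M\text{ and all }k.
\end{aligned}\tag{$P$}
$$

In particular, $X_k+\lambda_kI\succeq0$. The dual problem can be written as

$$
\begin{aligned}
\max_{\alpha_k\ge0,\ m_k,\ D_k\succeq0}\ &\sum_k\alpha_k\sigma_k^2\\
\text{s.t. }\ &\alpha_k\|m_k-h_k\|^2+\operatorname{Tr}D_k\le\alpha_k\epsilon_k^2,\qquad Z_k:=S-\beta_kR_k\succeq0,
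\end{aligned}\tag{$D$}
$$

where $R_k=\alpha_km_km_k^H+D_k$ and $S=B+\sum_kR_k$. In terms of the variables $(Y_k,y_k,\alpha_k)$ of [3], we have $m_k=h_k+y_k/\alpha_k$ and $D_k=Y_k-y_ky_k^H/\alpha_k$. We write $D=\sum_kD_k$.

Suppose that $(P)$ is feasible. Doubling a feasible point and perturbing it gives a strictly feasible one. A small multiple of the point in [3, Appendix 1] is strictly dual feasible. Hence both optima are attained, and $V=\sum_k\alpha_k\sigma_k^2$.

Consider any optimal pair. We have $\alpha_k>0$, since otherwise $Z_k\succ0$ and $G_k=0$. We also have $\lambda_k>0$, since $q_k(0)\ge0$. Complementary slackness gives $q_k(m_k)=0$ and

$$
Z_kG_k=0,\qquad (X_k+\lambda_kI)D_k=0,\qquad \alpha_k\|m_k-h_k\|^2+\operatorname{Tr}D_k=\alpha_k\epsilon_k^2. \tag{1}
$$

Because $m_k$ minimizes $q_k$,

$$
(X_k+\lambda_kI)m_k=\lambda_kh_k,\qquad q_k(x)=(x-m_k)^H(X_k+\lambda_kI)(x-m_k). \tag{2}
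$$

### Properties of optimal solutions

The second assertion below is the rank test behind Theorem 1 of [3].

**Property 1.** *We have $\operatorname{rank}G_k\le2L\alpha_k(\|h_k\|^2+\epsilon_k^2)/\gamma_k$. If $\operatorname{rank}G_k\ge2$, then $\operatorname{Tr}D_k\ge\gamma_k/L$.*

*Proof.* Since $Z_k\succeq B-R_k/\gamma_k$, each unit vector $x$ in the range of $G_k$ satisfies $x^HR_kx\ge\gamma_k/L$. Also, $\operatorname{Tr}R_k\le2\alpha_k(\|h_k\|^2+\epsilon_k^2)$. This proves the first assertion. For the second, choose $x\perp m_k$. ∎

Let $\tau=\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $T$, and let $v$ be a unit eigenvector for $\tau$. Define

$$
u_k=(\tau-\lambda_k)_+,\qquad t_k=(m_k^HG_km_k)^{1/2},\qquad g_k=G_km_k/t_k,\qquad G_k'=G_k-g_kg_k^H.
$$

Here $t_k^2\ge\gamma_k\sigma_k^2$, because $m_k$ lies in the ball of user $k$. Moreover, $G_k'\succeq0$ and $G_k'm_k=0$.

**Property 2.** *We have $\sum_ku_k\le(1+L)\tau$ and*

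$$
\beta_k\operatorname{Tr}(G_kD_k)+\operatorname{Tr}((\tau I-T)D_k)\le u_k\operatorname{Tr}D_k, \tag{3}
$$

$$
Sg_k=\beta_k\alpha_kt_km_k+\beta_kD_kg_k,\qquad SG_k'=\beta_kD_kG_k',\qquad \operatorname{Tr}G_k'\le Lu_k\operatorname{Tr}D_k. \tag{4}
$$

*Proof.* The inequality $v^H(X_k+\lambda_kI)v\ge0$ gives $u_k\le\beta_kv^HG_kv$, which we sum over $k$. This step uses only primal feasibility.

Taking the trace of the second equation in (1) gives (3). The two identities in (4) restate $Z_kg_k=0$ and $Z_kG_k'=0$. Finally, $\operatorname{Tr}G_k'/L\le\operatorname{Tr}(SG_k')\le\beta_k\operatorname{Tr}(D_kG_k)$, and (3) applies. ∎

For any family $\hat G=(\hat G_k)$ of positive semidefinite matrices, define $\hat T$ and $\hat X_k$ as above. The *margin* of user $k$ at squared radius $r$ is

$$
\mu_k(\hat G,r)=\min_{\|x-h_k\|^2\le r}x^H\hat X_kx.
$$

**Property 3.** *If $0\le w_k<\epsilon_k^2$ and $\alpha_kw_k\le\operatorname{Tr}D_k$ for all $k$, then*

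$$
\operatorname{Tr}(B\hat T)\ge\sum_k\alpha_k\big(\mu_k(\hat G,\epsilon_k^2-w_k)-w_k\|\hat T\|\big).
$$

*Proof.* We have $\operatorname{Tr}(B\hat T)-\sum_k\operatorname{Tr}(\hat X_kR_k)=\sum_k\operatorname{Tr}(\hat G_kZ_k)\ge0$. Split $D_k=D'+D''$ into positive semidefinite parts with $\operatorname{Tr}D''=\alpha_kw_k$. Then $\operatorname{Tr}(\hat X_kD'')\ge-\alpha_kw_k\|\hat T\|$.

Let $r=\epsilon_k^2-w_k$. The S-procedure gives $\lambda\ge0$ with $x^H\hat X_kx+\lambda(\|x-h_k\|^2-r)\ge\mu_k(\hat G,r)$ for all $x$. In particular, $\hat X_k\succeq-\lambda I$. Taking $x=m_k$ and using (1), we obtain $\alpha_km_k^H\hat X_km_k+\operatorname{Tr}(\hat X_kD')\ge\alpha_k\mu_k(\hat G,r)$. ∎

## Main results

In the lemmas we consider an arbitrary sequence of systems satisfying (A1) and (A2), with $K\to\infty$. All assertions concern sufficiently large $K$.

An *instance* consists of $H$, parameters satisfying (A3) and (A4), and an optimal primal-dual pair. It has *higher rank* if some $G_k$ has rank at least two. Every $o(1)$ below is uniform over the users and instances concerned.

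We use two standard facts [11]. An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/\ell^2}$. Also, $\|H\|\le C$ with probability at least $1-e^{-cK}$. Put $\rho_k=\mathbb E\|h_k\|^2$.

**Lemma 1.** *For $\eta,\xi>0$ there are $b=b(L,\xi)$ and $c'=c'(L,\eta,\xi)>0$ such that the following hold with probability at least $1-e^{-c'K}$:*

- *(i) $\|H\|\le C$;*
- *(ii) $\big|\|h_k\|^2-\rho_k\big|\le\eta$ and $|h_j^Hh_k|\le\eta$ for all $j\ne k$;*
- *(iii) in each class, the sum of $|h_j^Hh_k|^2$ over pairs $j\ne k$ is at least $cK$;*
- *(iv) $\sum_{j\ne k}(|h_j^Hh_k|^2-b/K)_+\le\xi$ for every $k$.*

*Proof.* Items (i) and (ii) follow from the facts above and a union bound.

For (iii), split the class into two halves, with channel matrices $H_1,H_2$. Condition on $H_1$ with $\|H_1\|\le C$ and $\|H_1\|_F^2\ge cK$. Then $\|H_1^HH_2\|_F$ has second moment at least $cK$, and it is a $C/\sqrt K$-Lipschitz function of standard Gaussians.

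For (iv), condition on $h_k$ with $\|h_k\|\le C$. The variables $K|h_j^Hh_k|^2$ are independent exponentials, with means at most some $C_1$. Chernoff's bound gives failure probability at most $\exp(Ke^{-b/C_1}-\xi K/(2C_1))$. Choose $b$ large. ∎

From now on, $\xi$ is the constant chosen in Step 4 of Appendix 1, and $\eta=\eta_K$ is a sequence tending to zero. We call $H$ *typical* if it satisfies (i)–(iv). The next lemma is proved in Appendix 1.

**Lemma 2.** *In every instance with typical $H$, the numbers $\tau,\lambda_k,\alpha_k,t_k$ lie in $[c,C]$. The numbers $\|S\|$, $\operatorname{Tr}D_k$, $\operatorname{rank}G_k$ and $\sum_ku_k$ are at most $C$.*

Our first consequence of higher rank holds however small the second eigenvalue of $G_k$ may be. This is what leads to exact tightness.

**Lemma 3.** *In every higher-rank instance with typical $H$, there is a set $\mathcal I$ of users such that*

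$$
\operatorname{Tr}D\le C(|\mathcal I|+1),\qquad\sum_{k\in\mathcal I}g_k^HDg_k\le C\sqrt K. \tag{5}
$$

*Proof.* Let $d=\max_k\operatorname{rank}G_k\le C$ and $\Delta=\tau-\tau_{d+1}$. From $T\preceq\lambda_kI+\beta_kG_k$ we get $\tau_{d+1}\le\lambda_k$, so $u_k\le\Delta$ for all $k$. Some $G_k'$ is nonzero, so (4) gives $\Delta>0$. Define

$$
\mathcal I=\{k:u_k>\Delta/2\}.
$$

Let $\Pi_d$ project onto $d$ leading eigenvectors of $T$. Then $\tau I-T\succeq\Delta(I-\Pi_d)$. For $k\notin\mathcal I$, (3) therefore gives $\operatorname{Tr}D_k\le2\operatorname{Tr}(\Pi_dD_k)$. These traces sum to at most $2d\|D\|\le C$, which proves the first bound.

Next, let $\Pi$ project onto the eigenvectors of $T$ with eigenvalues at least $\tau-\sqrt K\Delta$. By (3),

$$
\operatorname{Tr}((I-\Pi)D)\le\operatorname{Tr}D/\sqrt K\le C\sqrt K. \tag{6}
$$

Fix $k\in\mathcal I$ with $\Pi g_k\ne0$. Let $x$ be the projection of $v$ onto $(\Pi g_k)^\perp$, and put $s=|g_k^Hv|/\|\Pi g_k\|$. Then $\Pi x=x$, $g_k^Hx=0$, $\|x-v\|=s$ and $\|x\|^2=1-s^2$. Since $X_k+\lambda_kI\succeq0$,

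$$
\beta_kx^HG_k'x\ge u_k\|x\|^2-(x-v)^H(\tau I-T)(x-v)\ge\Delta\big(\tfrac12-2\sqrt K s^2\big).
$$

On the other hand, (4) gives $\|G_k'\|\le C\Delta$ and $G_k'=\beta_k^2S^{-1}D_kG_k'D_kS^{-1}$. With $z=S^{-1}v$, it follows that

$$
x^HG_k'x\le2v^HG_k'v+2s^2\|G_k'\|\le C\Delta(z^HD_kz+s^2).
$$

The factor $\Delta$ cancels, leaving $1\le Cz^HD_kz+C\sqrt Ks^2$. Multiply by $\|\Pi g_k\|^2\le\tau$ and sum over $k$:

$$
\sum_{k\in\mathcal I}\|\Pi g_k\|^2\le Cz^HDz+C\sqrt K\sum_k|g_k^Hv|^2\le C\sqrt K.
$$

Finally, since $\sum_kg_kg_k^H\preceq\tau I$,

$$
\sum_{k\in\mathcal I}g_k^HDg_k\le2\|D\|\sum_{k\in\mathcal I}\|\Pi g_k\|^2+2\tau\operatorname{Tr}((I-\Pi)D).
$$

Together with (6), this proves (5). ∎

Lemma 3 says little when $\operatorname{Tr}D=o(K)$. For that case we compare users of the same class. Given $a,p,r,s>0$, consider a penalized problem in which user $j$ has a modified requirement:

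$$
\Phi_j=\min_{\hat G_i\succeq0,\ \hat T\preceq pI}\Big\{\operatorname{Tr}(B\hat T)+a\sum_{i\ne j}\big(\sigma_i^2-\mu_i(\hat G,\epsilon_i^2)\big)_++a\big(s-\mu_j(\hat G,r)\big)_+\Big\}.
$$

**Lemma 4.** *For $C_0\ge1$ and $\eta>0$ there is $c'=c'(L,C_0,\eta)>0$ such that, with probability at least $1-e^{-c'K}$,*

$$
|\Phi_j-\Phi_k|\le\eta \tag{7}
$$

*for all $j,k$ in a common class, all parameters satisfying (A3), and all $a,p,r,s\in[1/C_0,C_0]$.*

*Proof.* Constants here may depend on $C_0$. Replace each $h_i$ by its projection onto the ball of radius $C$ about the origin. This changes nothing when $\|H\|\le C$.

Because $\hat T\preceq pI$, each margin is $C$-Lipschitz in its own channel estimate. So $\Phi_j-\Phi_k$ is $C$-Lipschitz in $(h_j,h_k)$. It changes sign when these two identically distributed vectors are exchanged. Its mean given the other channels is therefore zero. Gaussian concentration gives $\Pr(|\Phi_j-\Phi_k|>\eta/2)\le2e^{-c\eta^2K}$.

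There are at most $3L+4$ scalar parameters, and $\Phi_j$ is $CK$-Lipschitz in them. For $p$, this follows by rescaling $\hat G$. A union bound over the pairs $j,k$ and a parameter grid of polynomial size completes the proof. ∎

We call $H$ *balanced* if (7) holds with $\eta=\eta_K$. Here $C_0$ is fixed large enough, in terms of the constants of Lemma 2, to cover the parameters in the next proof.

**Lemma 5.** *Consider higher-rank instances with $H$ typical and balanced, and with $\operatorname{Tr}D=o(K)$. In each of them, $T$ has at least $cK$ eigenvalues in $[\tau-o(1),\tau]$.*

*Proof.* Let $\operatorname{rank}G_k\ge2$, and let $\epsilon,\sigma$ be the parameters of the class of $k$. By Property 1 and Lemma 2, we can fix a constant $w>0$ with $w\le\epsilon^2/2$ and $\alpha_kw\le\operatorname{Tr}D_k$.

For any user $j$ in this class, choose

$$
a=\max_i\alpha_i,\qquad p=\tau,\qquad r=\epsilon^2-w,\qquad s=\mu_j(G,r).
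$$

The optimal family $G$ incurs no penalty in $\Phi_j$, so $\Phi_j\le V$. Property 3, with $w_k=w$ and all other $w_i=0$, gives

$$
\Phi_k\ge V+\alpha_k(s-\sigma^2-\tau w).
$$

By (7), every user $j$ of the class therefore satisfies

$$
\mu_j(G,r)\le\sigma^2+\tau w+o(1).
$$

Let $x_j$ attain this margin, and put $y_j=x_j-m_j$, so that $\|y_j\|\le2\epsilon$. Then $q_j(x_j)\le u_jw+o(1)$. Using (2) and $X_j+\lambda_jI\succeq\tau I-T-u_jI$, we obtain

$$
y_j^H(\tau I-T)y_j\le Cu_j+o(1).
$$

At least half of the class has both $u_j\le C/K$ and $\operatorname{Tr}D_j=o(1)$. For these users the right side is at most $\zeta_K^2$, for some positive $\zeta_K\to0$. Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalues at least $\tau-\zeta_K$. Then $\|(I-\Pi)y_j\|^2\le\zeta_K$.

For the same users, (1) shows that $\delta_j=m_j-h_j$ has norm $\epsilon-o(1)$. Hence

$$
|\delta_j^Hy_j|\ge\|\delta_j\|^2-\|\delta_j\|\sqrt r\ge c,
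$$

and so $\|\Pi\delta_j\|\ge c$.

The matrix $[\delta_1,\dots,\delta_K]$ has bounded norm, because $\|H\|\le C$, $\alpha_j\ge c$ and $\sum_j\alpha_jm_jm_j^H\preceq S$. Thus $cK\le\sum_j\|\Pi\delta_j\|^2\le C\operatorname{rank}\Pi$. ∎

The last lemma shows that the conclusions of Lemmas 3 and 5 are very unlikely. It is proved in Appendix 2. Probabilities are understood as outer probabilities where necessary.

**Lemma 6.** *Fix $\delta>0$ and a sequence $\zeta_K\to0$. The probability that $H$ is typical and belongs to an instance with one of the following properties is at most $e^{-K^2}$:*

- *(a) $\operatorname{Tr}D\ge\delta K$, and some set $\mathcal I$ with $|\mathcal I|\ge\delta K$ satisfies the second bound in (5);*
- *(b) $\operatorname{Tr}D\le\zeta_KK$, and $T$ has at least $\delta K$ eigenvalues in $[\tau-\zeta_K,\tau]$.*

**Theorem 1.** *For every $L\ge1$ there are $c>0$ and $K_0$ such that the following holds for every system satisfying (A1) and (A2) with $K\ge K_0$. With probability at least $1-e^{-cK}$, simultaneously for all parameters satisfying (A3) and (A4), every optimal solution of the SDR has*

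$$
\operatorname{rank}G_k=1,\qquad k=1,\dots,K.
$$

*In particular, the SDR then solves $(P_R)$ globally.*

*Proof.* No feasible $G_k$ is zero. If the theorem were false, there would therefore be a sequence of systems, with $K\to\infty$, in which a higher-rank instance exists with probability $e^{-o(K)}$.

By Lemmas 1 and 4, we can let $\eta_K\to0$ so slowly that discarding all $H$ that are not typical and balanced removes at most half of this probability.

For each fixed $\delta>0$, Lemmas 3 and 6(a) bound by $e^{-K^2}$ the probability of a remaining higher-rank instance with $\operatorname{Tr}D\ge\delta K$. By a diagonal argument, the same bound holds with some $\delta_K\to0$ in place of $\delta$.

All other remaining higher-rank instances have $\operatorname{Tr}D<\delta_KK$. By Lemmas 5 and 6(b), they also have probability at most $e^{-K^2}$. Thus $\tfrac12e^{-o(K)}\le2e^{-K^2}$, a contradiction. ∎

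**Remark 1.** Write the radii as $t\epsilon_k^0$, and let $t^*(H)$ be the supremum of the values of $t$ for which the SDR is feasible. Theorem 1 covers every $t<t^*(H)/(1+1/L)$ compatible with (A3). No formula for $t^*(H)$ is needed. This threshold can be of constant order: zero forcing shows this, for example, when $M\ge2K$ and $\Sigma_k=I$.

**Remark 2.** Since the targets may depend on $H$, the theorem also applies to maximizing the smallest class-weighted worst-case SINR under a power budget of at most $LK$. On the event of Theorem 1, beamformers attain the relaxed optimum whenever the resulting targets satisfy (A3).

## Two counterexamples

In both examples $M=K$, $h_k\sim\mathcal{CN}(0,I/M)$, $\gamma_k=1/5$ and $\sigma_k=1$, so $\beta_k=6$. With probability tending to one, $\|H\|^2\le4+o(1)$, all $\|h_k\|=1+o(1)$, and all entries of $H$ and all products $h_j^Hh_k$ with $j\neq k$ are $o(1)$.

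On this event, the SDR in each example is feasible even with enlarged uncertainty regions, while **no beamforming solution exists**.

**Example 1 (a class with two members).** Let $B=I$. Users 1 and 2 have radius $\epsilon_1<1$, close to one. The others have a small radius $\epsilon_0$.

Fix $\epsilon_1'\in(\epsilon_1,1)$, and let $\Pi$ project onto the span of $h_1,h_2$. Take $G_1=G_2=p\Pi$, and $G_k=h_kh_k^H$ for $k\ge3$. At the radii $\epsilon_1'$ and $2\epsilon_0$, the margins of the two classes are at least

$$
4p(1-\epsilon_1')^2-16-o(1)\qquad\text{and}\qquad6(1-2\epsilon_0)^2-4(1+2\epsilon_0)^2-8p\epsilon_0^2-o(1).
$$

Both exceed one if we first choose $p$ large and then $\epsilon_0$ small.

Now suppose that feasible beamformers exist, labeled so that $\|g_1\|\le\|g_2\|$. For $k=1,2$, no point of the ball of user $k$ is orthogonal to $g_k$, so $|h_k^Hg_k|>\epsilon_1\|g_k\|$. Up to phase, $g_k/\|g_k\|$ is thus within $\sqrt{2-2\epsilon_1}+o(1)$ of $h_k$.

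The point $x=0.1h_1+0.4h_2$ has $\|x-h_1\|^2=0.97+o(1)$. For $\epsilon_1$ close enough to one, it lies in the ball of user 1. The SINR there is at most $1/16$ plus a term that is small with $1-\epsilon_1$, so it misses the target $1/5$.

**Example 2 (one shape per user).** The ellipsoid of user $k$ has semi-axis $4$ along the coordinate vector $e_k$. Its other semi-axes equal a small constant $\epsilon_0$.

Take $G_k=2(h_kh_k^H+e_ke_k^H)$, so that $\|T\|\le10+o(1)$. For $x=h_k+ze_k+y$ with $|z|\le5$ and $\|y\|\le2\epsilon_0$,

$$
x^HX_kx\ge2(1+|z|^2)-O(\epsilon_0)-o(1)\ge1.
$$

Hence the SDR is feasible with enlarged ellipsoids.

Feasible beamformers would satisfy $4|g_k^He_k|<|g_k^Hh_k|$, since no point of the ellipsoid can be orthogonal to $g_k$. Averaging the constraints at $h_k\pm4e_k$ gives

$$
16\,e_k^HTe_k\le6\big(|g_k^Hh_k|^2+16|g_k^He_k|^2\big)\le(12+o(1))\|g_k\|^2.
$$

Summing over $k$ yields $16\operatorname{Tr}T\le(12+o(1))\operatorname{Tr}T$, which is impossible.

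## Conclusions

Under (A1)–(A4), the SDR of robust downlink beamforming is exactly tight with probability exponentially close to one. This gives a large-system proof of the behavior observed in [3], and extends it to unequal user classes and to a common ellipsoidal error shape. The examples show that random channels alone do not suffice.

The constants $c$ and $K_0$ are not explicit. The theorem does not cover radii that tend to zero, radii whose relative distance from infeasibility tends to zero while the power per user diverges, or a different ellipsoid shape for each large class.

## Appendices

### Appendix 1: proof of Lemma 2

Define

$$
f_k(\kappa,\lambda)=\rho_k\min_z\Big(\frac{\kappa}{\gamma_k}|z|^2+\lambda|1-z|^2\Big)-\lambda\epsilon_k^2=\frac{\rho_k\kappa\lambda}{\kappa+\gamma_k\lambda}-\lambda\epsilon_k^2.
$$

This function depends only on the class of $k$.

Let $\mathcal J$ be a set of users of bounded size. By Lemma 1(ii), the span of their estimates has an orthonormal basis $(e_k)_{k\in\mathcal J}$ with $\|h_k-\sqrt{\rho_k}e_k\|=o(1)$. Decomposing $x$ along $e_k$ shows that, for bounded $\kappa,\lambda>0$ and $\|x-h_k\|\le\epsilon_k$,

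$$
x^H\Big[\frac{\kappa}{\gamma_k}e_ke_k^H-\lambda(I-e_ke_k^H)\Big]x\ge f_k(\kappa,\lambda)-o(1). \tag{8}
$$

**Step 1: $V\le CK$.** Only the first alternative of (A4) needs an argument. In this step, let $(G_k,\lambda_k)$ be feasible for the radii $\hat\epsilon_k=(1+1/L)\epsilon_k$, and then rescale it so that $\|T\|=1$. We have

$$
x^HX_kx+\lambda_k(\|x-h_k\|^2-\hat\epsilon_k^2)\ge0\quad\text{for all }x,
$$

and $\sum_k(1-\lambda_k)_+\le1+L$, as in Property 2.

Each class thus contains a user $j$ with $\lambda_j\ge1-o(1)$. Use $X_j\preceq I/\gamma_j$ and minimize over $x=zh_j$. This gives $\hat\epsilon_j^2\le\rho_j/(1+\gamma_j)+o(1)$. Hence $f_k(1,1)\ge c$ for all $k$.

The set $\mathcal J=\{k:\lambda_k<1/2\}$ has bounded size. For $k\in\mathcal J$, add $\kappa e_ke_k^H$ to $G_k$. By (8), these users now have margin at least $c\kappa$ at the original radii. Every other user has margin at least $(\hat\epsilon_k^2-\epsilon_k^2)/2-C\kappa$. For a small constant $\kappa$, a bounded multiple of the new family is feasible. Therefore $V\le CK$, and so $\sum_k\alpha_k\le CK$.

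**Step 2: elementary bounds.** We return to the optimal pair. Some user has $\operatorname{Tr}G_k\le C$. Averaging its constraints at $h_k\pm\epsilon_kv$ gives

$$
\epsilon_k^2\tau\le\beta_k(\|h_k\|^2+\epsilon_k^2)\operatorname{Tr}G_k.
$$

Thus $\tau\le C$, and consequently $\sum_ku_k\le C$ and $c\le t_k\le C$.

For every $k$, the inequality $q_k(h_k)\ge0$ gives $\sigma_k^2+\lambda_k\epsilon_k^2\le\tau\|h_k\|^2/\gamma_k$. Hence $\tau\ge c$ and $\lambda_k\le C$. The inequality $q_k(0)\ge0$ gives $\lambda_k\ge c$, and Property 1 gives $\alpha_k\ge c$.

**Step 3: a dedicated direction needs power strictly below $\tau$.** Consider a class of size $n$. Put $\bar h_j=h_j/\|h_j\|$ and $Q=\sum_j\bar h_j\bar h_j^H$, with sums taken over the class. Operator monotonicity of the square root gives $Q^{1/2}\succeq\bar h_j\bar h_j^H$, a device familiar from quantum state discrimination. Therefore

$$
\sum_j\bar h_j^HG_j\bar h_j\le\tau\operatorname{Tr}Q^{1/2}.
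$$

Let $y_1,\dots,y_n$ be the eigenvalues of the Gram matrix of the $\bar h_j$. They sum to $n$. By Lemma 1, they satisfy $y_i\le C$ and $\sum_i(y_i-1)^2\ge cK$. Hence

$$
\operatorname{Tr}Q^{1/2}=n-\tfrac12\sum_i(\sqrt{y_i}-1)^2\le(1-8\nu)n
$$

for a constant $\nu\in(0,1/8)$ common to all classes.

At least $4\nu n$ users of the class therefore have $\bar h_j^HG_j\bar h_j\le(1-4\nu)\tau$. One of them has $u_j\le C/K$. For this user put $\lambda^*=\max(\lambda_j,\tau)=\lambda_j+o(1)$. Minimizing $q_j(zh_j)\ge0$ over $z$ gives $f_j((1-4\nu)\tau,\lambda^*)\ge\sigma_j^2-o(1)$.

Put $\kappa=(1-2\nu)\tau$. The derivative of $f_j$ in its first argument is at least $c$ on the relevant range. So each class has a number $\lambda^*\in[\tau,C]$ such that

$$
f_k(\kappa,\lambda^*)\ge\sigma_k^2+c\quad\text{for all its members }k. \tag{9}
$$

**Step 4: $\alpha_k\le C$.** Put $\kappa'=(1-\nu)\tau$. Let $\mathcal J$ consist of all users with $\lambda_k<\kappa'$, together with one user attaining $\alpha_{\max}=\max_k\alpha_k$. Since $\sum_ku_k\le C$, we have $|\mathcal J|\le C$.

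Let $\Pi$ project onto the span of their estimates, and let $P=I-\Pi$. Define

$$
\hat G_k=\kappa e_ke_k^H\quad(k\in\mathcal J),\qquad\hat G_i=PG_iP\quad(i\notin\mathcal J).
$$

The matrix $T-PTP$ has bounded rank and norm, so $\operatorname{Tr}(B\hat T)\le V+C$. By (8) and (9), each $k\in\mathcal J$ has margin at least $\sigma_k^2+c$.

For $i\notin\mathcal J$, we have $\hat X_i\succeq PX_iP-\kappa\Pi$. If $\|x-h_i\|\le\epsilon_i$, then $q_i(Px)\ge0$ gives

$$
x^H\hat X_ix\ge\sigma_i^2+\lambda_i\big(\|\Pi(x-h_i)\|^2-\|\Pi h_i\|^2\big)-\kappa\|\Pi x\|^2\ge\sigma_i^2-C\|\Pi h_i\|^2.
$$

The last step uses $\lambda_i\ge\kappa'$ and

$$
\kappa\|\Pi x\|^2\le\kappa'\|\Pi(x-h_i)\|^2+\frac{\kappa\kappa'}{\kappa'-\kappa}\|\Pi h_i\|^2.
$$

Apply Property 3 with all $w_k=0$, and then Lemma 1(iv):

$$
c\,\alpha_{\max}\le C+C\sum_{k\in\mathcal J}\sum_{i\notin\mathcal J}\alpha_i|h_i^Hh_k|^2\le C+\frac{Cb}{K}\sum_i\alpha_i+C\xi\,\alpha_{\max}.
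$$

The constants $c,C$ here do not depend on $\xi$ or $b$. Fix $\xi=c/(2C)$. Then $\alpha_{\max}$ is bounded. By (1) and Property 1, so are $\operatorname{Tr}D_k$ and $\operatorname{rank}G_k$.

**Step 5: $\|S\|\le C$.** From $G_kZ_k=0$ we get $\sum_kX_kR_k=TS-T(S-B)=TB$. By (1) and (2), $(X_k+\lambda_kI)R_k=\lambda_k\alpha_kh_km_k^H$. With $R=\sum_k\lambda_kR_k$, summation gives

$$
TB+R=\sum_k\lambda_k\alpha_kh_km_k^H.
$$

Since $\sum_k\lambda_k\alpha_km_km_k^H\preceq R$, the right side has norm at most $C\|R\|^{1/2}$. Hence $\|R\|\le C$. As $\lambda_k\ge c$, we obtain $\|S\|\le C$. ∎

### Appendix 2: proof of Lemma 6

Constants may now depend on $\delta$. We write $a\lesssim b$ for $a\le e^{CK^2}b$. In matrix identities, $O(1)$ denotes a matrix of Frobenius norm at most $C$.

**Step 1: volumes.** Let $\mathbb B$ be the open unit ball of the spectral norm on $\mathbb C^{M\times K}$. Let $\operatorname{vol}$ be Lebesgue measure, normalized by $\operatorname{vol}(\mathbb B)=1$. Put $\mathcal A^+=\mathcal A+K^{-1/2}\mathbb B$.

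A matrix with independent $\mathcal{CN}(0,1/K)$ entries has density $(K/\pi)^{MK}e^{-K\|X\|_F^2}$, and it lies in $C\mathbb B$ with probability at least $1/2$. So $\mathbb B$, and the Frobenius ball of radius $\sqrt K$ that contains it, both have Lebesgue measure $(\pi/K)^{MK}e^{O(K^2)}$. This has two consequences.

- **(V1)** $\Pr(H\in\mathcal A)\lesssim\operatorname{vol}(\mathcal A)$, because $\Sigma_k\succeq L^{-2}I$.
- **(V2)** Let $(X_i)$ and $(X_i')$ be families with $\|X_i'-X_j'\|_F\le C\|X_i-X_j\|_F+C$. Then the Frobenius $C$-neighborhood of $\{X_i'\}$ has volume $\lesssim\operatorname{vol}(\{X_i\}^+)$.

To prove (V2), take a maximal $2$-separated subfamily of $(X_i)$ in the Frobenius norm. The corresponding translates of $K^{-1/2}\mathbb B$ are disjoint. Equally many Frobenius balls of bounded radius cover the neighborhood, and each has volume $\lesssim\operatorname{vol}(K^{-1/2}\mathbb B)$.

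Let $n=\min(M,K)$, $\operatorname{Van}(y)=\prod_{i<j}|y_i-y_j|$ and $\omega(y)=\prod_iy_i^{|M-K|}$. The singular value integration formula [12] reads

$$
\operatorname{vol}(\mathcal A)=\frac1{\mathcal Z}\int_{[0,\infty)^n}a_{\mathcal A}(y)\operatorname{Van}(y)^2\omega(y)\,dy. \tag{10}
$$

Here $a_{\mathcal A}(y)$ is the probability that a matrix with squared singular values $y$ and independent Haar singular vectors lies in $\mathcal A$. The normalizer is $\mathcal Z=\int_{[0,1]^n}\operatorname{Van}^2\omega\le1$. Restricting each $y_i$ to $[\frac12+\frac{2i-1}{4n},\frac12+\frac{2i}{4n}]$ shows that $\mathcal Z\ge e^{-CK^2}$.

**Step 2: an inequality for the map $\varphi(N)=(I+NN^H)^{-1}N$.** We claim that, for Borel sets $\mathcal N\subset C\mathbb B$ and $\mathcal A\supset\varphi(\mathcal N)$,

$$
\operatorname{vol}(\mathcal N)\lesssim\operatorname{vol}(\mathcal A)^{1/5}. \tag{11}
$$

The map $\varphi$ preserves singular vectors and sends each squared singular value $y$ to $\psi(y)=y/(1+y)^2$. The function $\psi$ is at most two-to-one, and

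$$
\psi(y_i)-\psi(y_j)=\frac{(y_i-y_j)(1-y_iy_j)}{(1+y_i)^2(1+y_j)^2},\qquad\psi'(y_i)=\frac{1-y_i^2}{(1+y_i)^4}.
$$

Cauchy's determinant formula states that

$$
J(y):=\Big|\det\Big[\frac1{1-y_iy_j}\Big]\Big|=\frac{\operatorname{Van}(y)^2}{\prod_{i,j}|1-y_iy_j|}.
$$

Apply $\psi$ coordinatewise, and put

$$
e(y)=a_{\mathcal A}(\psi(y))\operatorname{Van}(\psi(y))^2\,\omega(\psi(y))\prod_i|\psi'(y_i)|.
$$

On $[0,C^2]^n$ we have $a_{\mathcal A}\le1$ and $\operatorname{Van},\omega\lesssim1$. The identities above therefore give, almost everywhere on this box,

$$
a_{\mathcal A}(\psi(y))\operatorname{Van}(y)^2\omega(y)\lesssim\big[a_{\mathcal A}(\psi(y))\operatorname{Van}(y)^4\omega(y)\big]^{1/5}\lesssim[e(y)J(y)]^{1/5}.
$$

By (10) and Hölder's inequality,

$$
\operatorname{vol}(\mathcal N)\lesssim\Big(\int e\Big)^{1/5}\Big(\int J^{1/4}\Big)^{4/5},
$$

with both integrals over the box. A change of variables gives $\int e\le2^n\operatorname{vol}(\mathcal A)$.

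Expanding the determinant gives $J^{1/4}\le\sum_\pi\prod_i|1-y_iy_{\pi(i)}|^{-1/4}$, where $\pi$ runs over permutations. The integral of each term factors over the cycles of $\pi$. The kernel $|1-yy'|^{-1/4}$ is square integrable on $[0,C^2]^2$, so a cycle of length $\ell\ge2$ contributes at most the $\ell$th power of its Hilbert–Schmidt norm. A fixed point contributes $\int_0^{C^2}|1-y^2|^{-1/4}dy<\infty$. Hence $\int J^{1/4}\le n!\,C^n\lesssim1$, which proves (11).

**Step 3: coordinates for optimal solutions.** For an instance with typical $H$, put

$$
\Gamma=[g_1,\dots,g_K],\qquad Q=[\sqrt{\alpha_1}m_1,\dots,\sqrt{\alpha_K}m_K],\qquad\theta_k=\beta_kt_k\sqrt{\alpha_k}.
$$

Let $A,\Lambda,\Theta$ be the diagonal matrices with entries $\alpha_k,\lambda_k,\theta_k$. By Lemma 2, these entries lie in $[c,C]$. Equations (3) and (4) give $\sum_k\operatorname{Tr}G_k'\le C$ and $\sum_k\|D_kg_k\|^2\le C$. Hence, by (2) and (4),

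$$
T=\Gamma\Gamma^H+O(1),\qquad S\Gamma=Q\Theta+O(1),\qquad H=\big[Q+(\Gamma\Theta-TQ)\Lambda^{-1}\big]A^{-1/2}. \tag{12}
$$

Define the following matrices, all of bounded spectral norm:

$$
\Omega=(I+B^{-1/2}DB^{-1/2})^{1/2},\qquad F=B^{1/2}\Gamma,\qquad Y=\Omega F,\qquad N=\Omega^{-1}B^{-1/2}Q.
$$

Since $S=B^{1/2}\Omega(I+NN^H)\Omega B^{1/2}$, the middle identity in (12) becomes

$$
Y=\varphi(N)\Theta+O(1). \tag{13}
$$

Round $\tau$ and all $\alpha_k,\lambda_k,\theta_k$ up to multiples of $1/K$. Sort the instances of Lemma 6 into groups according to these rounded values, the case (a) or (b), and, in case (a), the set $\mathcal I$. There are $e^{O(K\log K)}$ groups. Fix one group, and let $\bar\tau$ be its rounded value of $\tau$.

Call a pair $(\Omega,F)$ of norm at most $C$ *admissible* if

$$
\Omega\succeq I,\qquad W:=\bar\tau B-FF^H\succeq0,\qquad\operatorname{Tr}(W(\Omega-I))\le C.
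$$

Each instance of the group gives an admissible pair. Indeed, $\Gamma\Gamma^H\preceq T$ and $\Omega-I\preceq\Omega^2-I$, while (3) and (4) give

$$
\operatorname{Tr}(W(\Omega^2-I))=\operatorname{Tr}((\bar\tau I-\Gamma\Gamma^H)D)\le C.
$$

We show that an admissible pair is nearly determined by its product $Y=\Omega F$. For two such pairs, write $\partial$ for differences and a bar for averages. Positivity of the cross terms gives

$$
\operatorname{Tr}\big(\partial\Omega\,\partial(FF^H)\big)=-\operatorname{Tr}(\partial\Omega\,\partial W)\ge-2C.
$$

Since $\partial Y=\bar\Omega\,\partial F+\partial\Omega\,\bar F$,

$$
\Re\operatorname{Tr}(\partial F^H\partial Y)=\operatorname{Tr}(\partial F^H\bar\Omega\,\partial F)+\tfrac12\operatorname{Tr}\big(\partial\Omega\,\partial(FF^H)\big)\ge\|\partial F\|_F^2-C.
$$

Also, $\|(\Omega-I)W\|_F^2\le\|\Omega-I\|\,\|W\|\operatorname{Tr}(W(\Omega-I))\le C$. In other words,

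$$
\bar\tau(\Omega-I)B=(Y-F)F^H+O(1). \tag{14}
$$

The last two displays imply

$$
\|\partial F\|_F+\|\partial\Omega\|_F\le C\|\partial Y\|_F+C. \tag{15}
$$

The map $\varphi$ is Lipschitz in the Frobenius norm on $C\mathbb B$, and $Q=B^{1/2}\Omega N$. For two instances of the group, (12), (13) and (15) therefore give

$$
\|\partial H\|_F\le C\|\partial N\|_F+C,\qquad\|\partial\varphi(N)\|_F\le C\|\partial Y\|_F+C.
$$

Let $\mathcal H,\mathcal N,\mathcal Y$ be the sets of matrices $H,N,Y$ that occur in the group. The set $\varphi(\mathcal N^+)$ lies in a Frobenius $C$-neighborhood of $\varphi(\mathcal N)$. By (V1), (V2) and (11),

$$
\Pr(H\in\mathcal H)\lesssim\operatorname{vol}(\mathcal N^+)\lesssim\operatorname{vol}(\mathcal Y^+)^{1/5}. \tag{16}
$$

It remains to show that $K^{-2}\log\operatorname{vol}(\mathcal Y^+)\to-\infty$, uniformly over the groups.

Put $E=Y-F=(\Omega-I)F$. Since $(\Omega-I)^2\preceq\Omega^2-I$, the $k$th column of $E$ has squared norm at most $g_k^HDg_k$.

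**Step 4: case (a).** The columns indexed by $\mathcal I$ satisfy $\|E_{\mathcal I}\|_F^2\le C\sqrt K$. On the other hand, $\|\Omega-I\|_F\ge c\operatorname{Tr}D/\sqrt M$, so (14) gives $\|E\|_F^2\ge cK$.

Volume is invariant under $X\mapsto XU$ for unitary $U$, and $\mathcal Y^+\subset C\mathbb B$. Averaging over a Haar unitary matrix $U$ gives

$$
\operatorname{vol}(\mathcal Y^+)\lesssim\sup_{X\in\mathcal Y^+}\Pr\nolimits_U(XU\in\mathcal Y^+).
$$

Fix $X\in\mathcal Y^+$ and an instance with $X=Y+O(1)$. If $XU\in\mathcal Y^+$, then $YU=Y'+O(1)$ for some instance of the group. The pair $(\Omega,FU)$ is admissible, so (15) gives $EU=E'+O(1)$. Consequently,

$$
\|(EU)_{\mathcal I}\|_F^2\le C\sqrt K. \tag{17}
$$

Since $\|E\|\le C$ and $\|E\|_F^2\ge cK$, at least $cK$ singular values of $E$ exceed $c$. So there is a projector $\Pi$ of rank $2\ell$, with $cK\le\ell\le|\mathcal I|$, such that $\|Ex\|\ge c\|\Pi x\|$ for all $x$. Fix $\ell$ indices in $\mathcal I$. Under (17), at least half of the corresponding columns $u$ of $U$ satisfy $\|\Pi u\|^2\le t:=CK^{-1/2}$.

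Given fewer than $\ell$ other columns, a column of $U$ is uniform on the unit sphere of a subspace of some dimension $K'\le K$. This subspace meets the range of $\Pi$ in dimension at least $\ell$. Thus $\|\Pi u\|^2$ dominates a $\mathrm{Beta}(\ell,K'-\ell)$ variable. Such a variable is at most $t$ with probability at most $\binom{K'-1}{\ell}t^\ell\le2^Kt^\ell$.

The probability of (17) is therefore at most

$$
2^K(2^Kt^\ell)^{\ell/2}\le e^{-cK^2\log K},
$$

as required.

**Step 5: case (b).** Now $\|E\|_F^2\le\tau\operatorname{Tr}D=o(K)$. For $X\in\mathcal Y^+$, the matrix $\tilde X=B^{-1/2}X$ has bounded norm and satisfies $\|\tilde X-\Gamma\|_F=o(\sqrt K)$. Hence $\|\tilde X\tilde X^H-T\|_F=o(\sqrt K)$.

By the Hoffman–Wielandt inequality, at least $\delta K/2$ squared singular values of $\tilde X$ lie within $o(1)$ of $\tau\ge c$. At least $cK^2$ factors of its Vandermonde product are therefore $o(1)$, and the others are bounded. Formula (10) gives

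$$
K^{-2}\log\operatorname{vol}(B^{-1/2}\mathcal Y^+)\to-\infty.
$$

Multiplication by $B^{1/2}$ changes volumes by a factor $e^{O(K^2)}$, so the same holds for $\mathcal Y^+$.

Summing (16) over the $e^{O(K\log K)}$ groups completes the proof. ∎

## References

1. M Bengtsson, B Ottersten, Optimal and suboptimal transmit beamforming, in *Handbook of Antennas in Wireless Communications*, ed. by LC Godara (CRC Press, 2002)
2. G Zheng, K-K Wong, T-S Ng, Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions. *EURASIP J. Adv. Signal Process.* **2008**, 609028 (2008)
3. E Song, Q Shi, M Sanjabi, R-Y Sun, Z-Q Luo, Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight? *EURASIP J. Wirel. Commun. Netw.* **2012**, 243 (2012)
4. T-H Chang, W-K Ma, C-Y Chi, Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications. arXiv:1204.0166
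5. W-K Ma, J Pan, AM-C So, T-H Chang, Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result. *IEEE Trans. Signal Process.* **65**(7), 1909–1924 (2017)
6. L Sanguinetti, E Björnson, M Debbah, A Moustakas, Optimal linear precoding in multi-user MIMO systems: a large system analysis. arXiv:1408.6369
7. S Wagner, R Couillet, M Debbah, DTM Slock, Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. arXiv:0906.3682
8. F Alizadeh, J-PA Haeberly, ML Overton, Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* **77**, 111–128 (1997)
9. GJ Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346 (1962)
10. D Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, II. *Invent. Math.* **118**, 411–440 (1994)
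11. R Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018)
12. PJ Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010)
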